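# Student's t filtering with a moving scale: Stability, breakdown and error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a filter discount outliers and still follow a trending state? If the state has a Gaussian stochastic slope and the noise is Gaussian or Student's $t$, we show that the Student's $t$ score-driven filter with a fixed scale cannot. Its forecast errors diverge almost surely, for explicit and implicit updates and every learning rate. The failure can be removed by filtering the scale together with the state, through a closed-form update that agrees with a score step to first order. This filter is non-expansive in hyperbolic distance, for every data sequence, if and only if one matrix inequality holds. For an observable univariate model with $d$ unit roots and no explosive ones, the inequality can be met at all small learning rates if the degrees of freedom satisfy $\nu>2d-1$, and this threshold cannot be lowered. Under the inequality, and moment conditions on the state shocks and the uncontaminated noise, we find the exact outlier rate at which each moment of the tracking error breaks down. We also bound the mean squared error relative to a slowly moving pseudo-true path, without moment conditions on the observations. In the local-level ($\nu\ge1$) and smooth-trend ($\nu>3$) models with Gaussian shocks and Student's $t$ noise, the suitably tuned filter is asymptotically as accurate as the Bayes filter when the signal-to-noise ratio tends to zero.

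**Keywords:** Breakdown point; Hyperbolic distance; Invertibility; Pseudo-true parameter; Score-driven model; Structural time series.

## 1 Introduction

Score-driven filters update a time-varying parameter along the gradient of a postulated log density (Creal et al., 2013; Harvey, 2013). Much of their appeal comes from the Student's $t$ density, whose score gives little weight to large forecast errors. A leading application is the extraction of trends and seasonal patterns from data with outliers (Harvey and Luati, 2014; Caivano et al., 2016).

Donker van Heel et al. (2025), henceforth DLOD, ask for two guarantees that survive misspecification. A filter should be stable for every data sequence, and its error relative to the pseudo-true path should stay bounded. They obtain both when the update and prediction steps jointly contract a weighted Euclidean norm. A Student's $t$ filter with a unit root never meets their conditions, because its log density is not concave and its prediction step does not contract.

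This gap reflects a real failure. With a Gaussian stochastic slope and Gaussian or Student's $t$ noise, the fixed-scale filter eventually treats every observation as an outlier (Theorem 5). Implicit updating does not help, and neither does knowledge of the true density.

Our main contribution is a theory for a filter in which the scale moves with the state. We regard the pair as a point of hyperbolic space and obtain four results.

First, a single matrix inequality is necessary and sufficient for the filter to be non-expansive for all data (Theorem 1). It involves only quantities that the researcher chooses. With enough degrees of freedom, it allows unobserved components, repeated unit roots and explosive roots. The remaining guarantees are proved under this inequality.

Second, we find the exact outlier probability up to which the $p$-th moment of the error stays bounded, given $2p$ moments of the state shocks and the uncontaminated noise (Theorem 2). The outliers may be chosen by an adversary who observes the filter. For a scalar series, the threshold for boundedness in probability is $1/(\nu+1)$ at every admissible learning rate. In the seasonal random-walk model with $k$ seasons and $\nu=2k-1$, no filter of any kind tolerates a larger fraction of adversarially placed outliers (Proposition 2).

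Third, for small learning rates, non-degenerate noise and a slowly moving pseudo-true path, we give finite-sample and asymptotic mean squared error (MSE) bounds (Theorem 3). The observations need not have any moments.

Fourth, these guarantees are compatible with full efficiency. In the local-level ($\nu\ge1$) and smooth-trend ($\nu>3$) models with Gaussian shocks and Student's $t$ noise, the tuned filter attains the Bayes risk as the signal-to-noise ratio vanishes (Theorem 4). In the smooth-trend model, then, the filter that uses the true scale diverges, while the filter that keeps re-estimating this constant is asymptotically optimal.

Section 2 defines the filter. Sections 3 and 4 treat stability and error bounds, and Section 5 concludes. Appendix A proves the theorems and Appendix B the propositions.

### 1.1 Contribution relative to existing work

Our results connect to three strands of work: (i) guarantees for score-driven filters, (ii) robust filtering, and (iii) the geometry of Student's $t$ estimation.

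In the first strand, DLOD and Lange et al. (2025) prove stability without restricting the data. Their guarantees rely on concavity, or on enough mean reversion to offset its absence. D'Innocenzo et al. (2023) study a stationary Student's $t$ location filter, and Blasques et al. (2024) handle a unit root with a normal-mixture density. Efficiency results for score-based recursions in small-step limits go back at least to Goggin (1992); see also Beutner et al. (2023), Banerjee and Gurvich (2025), and Livieri and Palmari (2026). The linearization behind Theorem 4 is Goggin's idea. What we add is control over an infinite horizon, which Theorem 5 shows cannot be deduced from local behavior.

In the second strand, the conflict between rejecting outliers and following the state is well known (Ruckdeschel et al., 2014). Gelper et al. (2010) update the scale in a robust Holt–Winters method. Fang et al. (2018) adapt a saturation level and prove bounded errors for bounded outliers. The same mechanism drives the zooming quantizers of Brockett and Liberzon (2000). Duran-Martin et al. (2024) bound the influence of a single observation, and Donker van Heel and Shephard (2026) obtain robustness by giving up recursion. Adapting the scale is therefore an old idea. To our knowledge, stability for all data, exact breakdown rates and asymptotic efficiency have not been established for such a filter.

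In the third strand, the static Student's $t$ likelihood is known to have a hidden convexity (Kent and Tyler, 1991; McCullagh, 1996; Auderset et al., 2005). Our update is a one-observation analogue of the Kent–Tyler iteration, and $1/(\nu+1)$ is the familiar static breakdown value (see Dümbgen and Tyler, 2005). Bougerol (1993) used a related geometry for the Kalman covariance recursion. When the state has more components than the observation, however, the log density is no longer concave along geodesics. The update and the prediction may then both expand distances, and Theorem 1 says exactly when their composition does not.

## 2 A score-driven filter for location and scale

### 2.1 Problem setting

We observe $y_t\in\mathbb R^n$ for $t\ge1$ and wish to track $\vartheta_t\in\mathbb R^k$. The researcher chooses an $n\times k$ matrix $Z$ of rank $n$ and a $k\times k$ matrix $\Phi$. The noise and the state shocks are defined by

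$$\varepsilon_t:=y_t-Z\vartheta_t,\qquad \xi_{t+1}:=\vartheta_{t+1}-\Phi\vartheta_t. \tag{1}$$

These definitions do not restrict the data-generating process. Up to a constant, the postulated log density is

$$\ell(y\mid\theta,\sigma)=-n\log\sigma-\frac{\nu+n}{2}\log\Big(1+\frac{\|y-Z\theta\|^2}{\sigma^2}\Big). \tag{2}$$

This is a spherical Student's $t$ density with $\nu>0$ degrees of freedom and conventional scale $\sigma/\sqrt\nu$.

### 2.2 Filtering algorithm

The tuning parameters are a learning rate $\eta>0$, an intercept $\omega\ge0$, and a matrix $P\succ0$ with $ZP^{-1}Z^\top=I_n$. Write $\|x\|_P^2=x^\top Px$ and

$$K:=P^{-1}Z^\top,\qquad \pi_0:=\frac{n}{\nu+n},\qquad \lambda:=(1+\eta)^{-\pi_0}. \tag{3}$$

Let $(\theta_t,\sigma_t)$ be the prediction based on $y_1,\dots,y_{t-1}$, with fixed starting values $\theta_1$ and $\sigma_1>0$. The forecast error and its weight are

$$r_t:=y_t-Z\theta_t,\qquad a_t:=\frac{\sigma_t^2}{\sigma_t^2+\|r_t\|^2}.$$

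The filter alternates between two steps:

$$\text{update:}\qquad \theta_{t|t}=\theta_t+\frac{\eta a_t}{1+\eta a_t}Kr_t,\qquad \sigma_{t|t}=\frac{\lambda(1+\eta)}{1+\eta a_t}\,\sigma_t, \tag{4}$$

$$\text{prediction:}\qquad \theta_{t+1}=\Phi\theta_{t|t},\qquad \sigma_{t+1}=\omega+\sigma_{t|t}. \tag{5}$$

We denote the tracking error by $x_t:=\vartheta_t-\theta_t$.

To first order in $\eta$, update (4) changes $\theta_t$ by $\eta a_tKr_t$ and $\sigma_t$ by $\eta\sigma_t(1-\pi_0-a_t)$. This is the score of (2) multiplied by the learning-rate matrix $\eta\sigma_t^2(\nu+n)^{-1}\operatorname{diag}(P^{-1},1)$. As $\|r_t\|\to\infty$, the correction to the state tends to zero. The update multiplies the scale by a factor between $\lambda<1$ and $\lambda(1+\eta)>1$.

### 2.3 Reformulation in hyperbolic space

For two pairs $(\theta,\sigma)$ and $(\tilde\theta,\tilde\sigma)$, define

$$D\big((\theta,\sigma),(\tilde\theta,\tilde\sigma)\big):=\frac{\|\theta-\tilde\theta\|_P^2+(\sigma-\tilde\sigma)^2}{\sigma\tilde\sigma}. \tag{6}$$

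Then $\operatorname{arcosh}(1+D/2)$ is the hyperbolic distance on $\mathbb R^k\times(0,\infty)$. With $r=y-Z\theta$, we can write

$$-\ell=\frac{\nu+n}{2}\log\frac{\|r\|^2+\sigma^2}{\sigma}+\frac{\nu-n}{2}\log\frac1\sigma .$$

Both logarithms are Busemann functions on the half-space of pairs $(Z\theta,\sigma)$. Their gradient flows follow geodesics at constant speed, so explicit and implicit geodesic steps coincide. Update (4) takes one such step for each term, with common step size $\log(1+\eta)/(\nu+n)$. This explains the form of the filter, but the proofs use only algebraic properties of (6).

## 3 Stability of the filter

**Assumption 1 (Stability condition).**

$$\Phi^\top P\,\Phi\ \preceq\ \lambda^2\,(P+\eta Z^\top Z). \tag{7}$$

If $a_t$ were always one, the state would follow a Gaussian implicit filter. Condition (7) makes that filter contract by at least the factor $\lambda$, which is the fastest rate at which the scale can shrink.

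**Theorem 1 (Stability for all data).** *Let $(\theta_t,\sigma_t)$ and $(\tilde\theta_t,\tilde\sigma_t)$ be two paths driven by the same data, and let $D_t$ be their discrepancy (6).*

*(a) The inequality $D_{t+1}\le D_t$ holds for all starting values and all data if and only if Assumption 1 holds.*

*(b) Under Assumption 1,*

$$D_t\le D_1\exp\Big(-\omega\sum_{s=2}^t\frac1{\sigma_s}\Big). \tag{8}$$

*In particular, if $\omega>0$ and $\limsup_t t^{-1}\sum_{s\le t}\sigma_s^p<\infty$ for some $p>0$, then $\|\theta_t-\tilde\theta_t\|+|\sigma_t-\tilde\sigma_t|\to0$ exponentially fast.*

Non-expansion is uniform over the data. Unlike in DLOD's definition of stability, the rate of forgetting depends on the data through the filtered scale. Theorem 2(a) gives conditions under which this rate is almost surely exponential.

We next determine when a suitable $P$ exists. The pair $(\Phi,Z)$ is *observable* if $Z\Phi^jx=0$ for all $j\ge0$ implies $x=0$.

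**Proposition 1 (Feasibility).** *Let $n=1$ and let $(\Phi,Z)$ be observable. Put $M:=\prod_i\max\{1,|\phi_i|/\lambda\}$, where $\phi_1,\dots,\phi_k$ are the eigenvalues of $\Phi$. A matrix $P\succ0$ satisfying $ZP^{-1}Z^\top=1$ and (7) exists if $M^2<1+\eta$, and only if $M^2\le1+\eta$.*

The proof is constructive. It adapts a determinant argument familiar from quantized control (Elia and Mitter, 2001).

**Remark 1 (Counting unit roots).** Suppose that $\Phi$ has $d$ eigenvalues on the unit circle, counted with multiplicity, and none outside. For small $\eta$ we have $M^2=(1+\eta)^{2d/(\nu+1)}$, and for every $\eta$ this is a lower bound on $M^2$. Hence (7) can be met for all small $\eta$ if $\nu>2d-1$, and for no $\eta$ if $\nu<2d-1$. For arbitrary $\Phi$, including explosive ones, it suffices that $\nu>2k-1$ and $\eta$ is large.

**Table 1.** Thresholds for common univariate models.

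| Model | $d$ | Sufficient condition | Supremum of admissible $\pi_0$ |
|---|---|---|---|
| Local level | 1 | $\nu>1$ | $1/2$ |
| Local linear trend | 2 | $\nu>3$ | $1/4$ |
| Linear trend and quarterly seasonal | 5 | $\nu>9$ | $1/10$ |
| Linear trend and monthly seasonal | 13 | $\nu>25$ | $1/26$ |

The restriction concerns the postulated density. The true noise may have much heavier tails, as the next section shows.

## 4 (Non-)asymptotic error bounds

Let $(\mathcal G_t)$ be a filtration such that $\vartheta_1,\dots,\vartheta_t$ and $y_1,\dots,y_{t-1}$ are $\mathcal G_t$-measurable.

### 4.1 Arbitrary outliers

**Assumption 2 (Outliers).** Fix $p>0$. There are $\mathcal G_{t+1}$-measurable indicators $O_t\in\{0,1\}$ such that, for all $t$,

$$\mathbb P(O_t=1\mid\mathcal G_t)\le\pi,\qquad \mathbb E[(1-O_t)\|\varepsilon_t\|^{2p}]\le R^{2p},\qquad \mathbb E\|\xi_{t+1}\|_P^{2p}\le q^{2p}.$$

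In addition, $\mathbb E\|\vartheta_1\|^{2p}<\infty$.

Nothing is assumed about $y_t$ when $O_t=1$. The noise and the shocks may be dependent and have nonzero means, and $R$ and $q$ may be arbitrarily large. Identically distributed noise that is independent of $\mathcal G_t$ qualifies for every $\pi>0$: take $O_t=1\{\|\varepsilon_t\|>R\}$ with $R$ large.

Define

$$\pi_p:=\frac{(1+\eta)^{p\pi_0}-1}{(1+\eta)^p-1},\qquad \varrho:=\lambda^{1/2}\big(1-\pi+\pi(1+\eta)^p\big)^{1/(2p)},\qquad V_t:=\frac{\|x_t\|_P^2+\sigma_t^2}{\sigma_t}. \tag{9}$$

Then $\varrho<1$ exactly when $\pi<\pi_p$. Also, $\pi_p\to\pi_0$ as $p\to0$ or $\eta\to0$.

**Theorem 2 (Exact breakdown rates).** *Let Assumption 1 hold and let $\sigma_1\ge\omega>0$.*

*(a) If Assumption 2 holds with $\pi<\pi_p$, then $\sup_t\mathbb E[\|x_t\|^p+\sigma_t^p]<\infty$. For $p\ge1/2$,*

$$\big(\mathbb E\|x_t\|_P^p\big)^{1/p}\le\frac12\left(\varrho^{t-1}\big(\mathbb EV_1^p\big)^{1/(2p)}+\frac{\omega+\sqrt\eta\,R+q}{(1-\varrho)\sqrt\omega}\right)^2. \tag{10}$$

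*If $(O_t,\varepsilon_t,\xi_{t+1})$ is also strictly stationary, then any two filtered paths converge to each other exponentially fast, almost surely.*

*(b) Let $\Phi K\ne0$. If $\pi>\pi_p$, some process satisfying Assumption 2 with $R=q=0$ has $\mathbb E\|x_t\|^p\to\infty$. If $\pi>\pi_0$, some such process has errors that are not bounded in probability.*

*(c) Consider deterministic sequences with $(1-O_t)\|\varepsilon_t\|\le R$ and $\|\xi_{t+1}\|_P\le q$. Suppose that, for every $L$, any $L$ consecutive periods contain at most $\pi L+L_0$ outliers, where $\pi<\pi_0$. Then $\limsup_t\|x_t\|$ is at most a constant that depends only on $R,q,\pi,L_0$ and the static parameters of the filter.*

Thus $\pi_2$ is the breakdown rate for the MSE. Letting $p\to0$ in part (a) shows that $\pi_0$ is the breakdown rate for boundedness in probability. Neither depends on $\Phi$.

The seasonal random walk shows that the threshold $2d-1$ does not come from our choice of distance.

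**Proposition 2 (Sharpness).** *Let $\Phi x=(x_2,\dots,x_k,x_1)^\top$, $Z=(1,0,\dots,0)$ and $K=Z^\top$.*

*(a) For $\nu\ge2k-1$ and every $\eta$, Assumption 1 holds with a diagonal $P$. At $\nu=2k-1$, Theorem 2(c) covers every $\pi<1/(2k)$. For $\pi=1/(2k)$, no estimator satisfies the conclusion of Theorem 2(c).*

*(b) Let $k-1<\nu<2k-1$ and $\omega=0$, and let $\eta$ be small. There are periodic data and a periodic filtered path whose derivative with respect to the starting value grows exponentially.*

### 4.2 Error relative to the pseudo-true path

Bound (10) holds very generally, but it does not show that the filter averages out noise. For that we need the target to be pseudo-true.

**Assumption 3 (Pseudo-true path).** There are $\mathcal G_t$-measurable scales $\sigma_t^\star>0$ such that the following hold for all $t$.

(a) The score of (2) with respect to $(\theta,\sigma)$, evaluated at $(\vartheta_t,\sigma_t^\star)$, has conditional mean zero given $\mathcal G_t$.

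(b) For some fixed $\iota>0$, the unit vector

$$u_t:=\frac{(2\sigma_t^\star\varepsilon_t,\ \|\varepsilon_t\|^2-\sigma_t^{\star2})}{\|\varepsilon_t\|^2+\sigma_t^{\star2}}\in\mathbb R^{n+1}$$

satisfies $\mathbb E[u_tu_t^\top\mid\mathcal G_t]\preceq(1-\iota)I_{n+1}$.

(c) The increment $D_t':=D\big((\Phi\vartheta_t,\sigma_t^\star),(\vartheta_{t+1},\sigma_{t+1}^\star)\big)$ satisfies $\mathbb E[D_t'^{\,2}\mid\mathcal G_t,y_t]\le q^4$.

The score is bounded in $y_t$, so parts (a) and (b) require no moments of the observations. If the conditional law of $\varepsilon_t/\sigma_t^\star$ is fixed, part (b) only excludes laws supported on one or two points. For a constant pseudo-true scale, part (c) is a fourth-moment bound on $\xi_{t+1}/\sigma^\star$.

**Theorem 3 (MSE bounds under misspecification).** *Let Assumptions 1 and 3 hold, and let $\omega\le\eta^2\sigma_t^\star$ for all $t$. Put $\kappa:=\min\{\pi_0,\iota/4\}$ and*

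$$\delta:=\eta+q^2/\eta^2 .$$

*If $\sigma_t^\star$ is constant and $\mathbb E[\xi_{t+1}\mid\mathcal G_t,y_t]=0$, we may take $\delta:=\eta+q^2/\eta$ instead. Let $D_t^\star:=D((\theta_t,\sigma_t),(\vartheta_t,\sigma_t^\star))$ and suppose that $\mathbb ED_1^{\star2}<\infty$.*

*There are constants $c,C>0$, depending only on $\kappa$, such that $\delta\le c$ implies*

$$\mathbb ED_t^{\star2}\le m_t:=(1-\kappa\eta)^{t-1}\,\mathbb ED_1^{\star2}+C\delta^2, \tag{11}$$

$$\mathbb E\left[\frac{\|x_t\|_P^2+(\sigma_t-\sigma_t^\star)^2}{\sigma_t^{\star2}}\right]\le2\sqrt{m_t}+m_t. \tag{12}$$

The asymptotic MSE is therefore $O(\delta)$. This is the usual balance between noise and drift for strongly concave objectives. Here it holds for a non-concave objective and a partially observed state, with constants that do not depend on $\Phi$ or $k$.

### 4.3 Special case: Known density and linear Gaussian state dynamics

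Let $n=1$, and let the noise be i.i.d. with density proportional to $(1+\varepsilon^2/\sigma_0^2)^{-(\nu+1)/2}$. Its Fisher information for location is $\mathcal I=\nu(\nu+1)/\{(\nu+3)\sigma_0^2\}$. With i.i.d. $\zeta_t\sim\mathrm N(0,\varsigma^2)$, consider two models:

- *Local level:* $\Phi=Z=1$ and $\xi_t=\zeta_t$.
- *Smooth trend:* $\Phi=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, $Z=(1,0)$ and $\xi_t=(0,\zeta_t)^\top$.

The initial state is non-degenerate Gaussian. The initial state, the shocks and the noise are independent.

Let $\Sigma$ be the steady-state prediction covariance of the Kalman filter for the same state equation with noise variance $1/\mathcal I$. Let $g=\Sigma Z^\top/(\Sigma_{11}+1/\mathcal I)$ be its gain. We tune our filter by

$$\eta=\frac{\nu+3}{\nu}\,g_1,\qquad K=g/g_1,\qquad 0\le\omega\le\eta^2\sigma_0. \tag{13}$$

Then $\eta\to0$ as $\varsigma/\sigma_0\to0$.

**Theorem 4 (Asymptotic efficiency).** *Take the local-level model with $\nu\ge1$, or the smooth-trend model with $\nu>3$. For all sufficiently small $\varsigma/\sigma_0$, tuning (13) satisfies Assumption 1 for some $P$, and*

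$$\Sigma_{11}\le\liminf_{t\to\infty}\mathbb E\operatorname{var}(Z\vartheta_t\mid y_1,\dots,y_{t-1})\le\limsup_{t\to\infty}\mathbb E(Zx_t)^2\le(1+C\sqrt\eta)\,\Sigma_{11},$$

*where $C$ depends only on $\nu$.*

Since $\sigma_0$ is known here, it would seem natural to hold the scale at that value. The next result shows that this fails. It allows any $n$ and $k$.

**Theorem 5 (Divergence with a bounded scale).** *Let $\xi_t=\Gamma z_t$ with $z_t$ i.i.d. standard normal, and let $\varepsilon_t$ be i.i.d. non-degenerate Gaussian or Student's $t$. Let the two sequences and $\vartheta_1$ be independent. Assume that:*

*(i) $\Phi-\Gamma F$ has spectral radius below one for some matrix $F$;*

*(ii) for some unit vector $l$, the variances $v_t:=\sum_{j=0}^{t-1}\|l^\top Z\Phi^j\Gamma\|^2$ satisfy $\sum_t\min\{1,v_t^{-1/2}\}<\infty$.*

*Consider any filter $\theta_{t+1}=\Phi(\theta_t+b_t)$, where $b_t$ is a measurable function of $y_1,\dots,y_t$ and, for some constant $B$,*

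$$\|b_t\|\le\frac{B}{1+\|r_t\|}. \tag{14}$$

*Then $\sum_t(1+\|r_t\|)^{-2}<\infty$ almost surely. In particular, $\|r_t\|\to\infty$ almost surely and $\mathbb E\|Zx_t\|^2\to\infty$.*

**Remark 2 (Scope).** The smooth-trend model is controllable and has $v_t\asymp t^3$, so (i) and (ii) hold. The explicit Student's $t$ filter with a fixed scale satisfies (14) for every learning-rate matrix. So does the implicit filter, since its score is bounded and is therefore evaluated within a bounded distance of $r_t$. Condition (14) also holds when the log scale follows a stable autoregression driven by the Student's $t$ score, because that score is bounded. A scale that moves within a bounded range is thus not enough.

## 5 Conclusion

A Student's $t$ filter with a bounded scale loses a Gaussian stochastic slope with probability one. When the scale moves with the state as in (4)–(5), condition (7) gives non-expansion for all data. Under the further assumptions of Section 4, it also gives exact breakdown rates and MSE bounds under misspecification, and it is compatible with asymptotic efficiency in two standard models.

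The results concern update (4), which matches the conventional explicit recursion only to first order. They use one scale for all components of $y_t$, and they require large $\nu$ in models with many unit roots. Matrix-valued scales and the estimation of the static parameters remain open.

## Appendix A. Proofs of main results

### A.1 Preliminaries

Put $\Pi:=I_k-KZ$. Since $PK=Z^\top$ and $ZK=I_n$, we have $\|x\|_P^2=\|\Pi x\|_P^2+\|Zx\|^2$. Assumption 1 therefore reads

$$\|\Phi x\|_P^2\le\lambda^2\big(\|\Pi x\|_P^2+(1+\eta)\|Zx\|^2\big)\quad\text{for all }x. \tag{A.1}$$

The update leaves $\Pi\theta_t$ unchanged. We drop the index $t$ where possible and define

$$(\hat r,\hat\sigma):=\frac{(r,\sqrt{1+\eta}\,\sigma)}{1+\eta a}.$$

Then

$$y_t-Z\theta_{t|t}=\hat r,\qquad \sigma_{t|t}=\lambda\sqrt{1+\eta}\,\hat\sigma\ge\lambda\sigma. \tag{A.2}$$

**Lemma 1.** *Let Assumption 1 hold, and put $V_t^+:=(\|\Phi\vartheta_t-\theta_{t+1}\|_P^2+\sigma_{t+1}^2)/\sigma_{t+1}$. Then*

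$$V_t^+\le\lambda\Big(V_t+\eta\,\frac{a_t\|\varepsilon_t\|^2}{\sigma_t}\Big)+\omega,\qquad\text{and}\qquad \frac{a_t\|\varepsilon_t\|^2}{\sigma_t}\le V_t.$$

*Proof.* Let $e=Zx$, so that $r=e+\varepsilon$. The updated signal error is

$$\hat e:=Z(\vartheta_t-\theta_{t|t})=\frac{e-\eta a\varepsilon}{1+\eta a}.$$

Expanding both sides and using $a(\|e+\varepsilon\|^2+\sigma^2)=\sigma^2$ gives

$$\|e-\eta a\varepsilon\|^2+(1+\eta)\sigma^2=(1+\eta a)\big(\|e\|^2+\sigma^2+\eta a\|\varepsilon\|^2\big).$$

The left side equals $(1+\eta a)^2(\|\hat e\|^2+\hat\sigma^2)$. By (A.1) and (A.2),

$$\begin{aligned}\frac{\|\Phi(\vartheta_t-\theta_{t|t})\|_P^2+\sigma_{t|t}^2}{\sigma_{t|t}}&\le\frac{\lambda^2\|\Pi x\|_P^2+\lambda^2(1+\eta)(\|\hat e\|^2+\hat\sigma^2)}{\sigma_{t|t}}\\&\le\frac\lambda\sigma\big(\|\Pi x\|_P^2+\|e\|^2+\sigma^2+\eta a\|\varepsilon\|^2\big).\end{aligned}$$

Adding $\omega$ to the scale raises the left side by at most $\omega$, which proves the first claim.

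For the second, the Cauchy–Schwarz inequality gives

$$\sigma\|\varepsilon\|\le\sigma\|e\|+\sigma\|r\|\le(\|e\|^2+\sigma^2)^{1/2}(\sigma^2+\|r\|^2)^{1/2}.$$

Hence $a\|\varepsilon\|^2\le\|e\|^2+\sigma^2\le\sigma V_t$. ∎

### A.2 Proof of Theorem 1

**An identity.** First let $\omega=0$, and write $\Delta$ for differences between the two paths. On $\mathbb R^n\times(0,\infty)$, let

$$E:=\frac{\|\Delta r\|^2+(\Delta\sigma)^2}{\sigma\tilde\sigma}.$$

The inversion $J(z)=z/\|z\|^2$ preserves $E$, because $\|Jz-J\tilde z\|=\|z-\tilde z\|/(\|z\|\|\tilde z\|)$. The stretch $S(r,\sigma)=(r,\sqrt{1+\eta}\,\sigma)$ does not increase $E$, and it preserves $E$ for two points with equal first components.

Direct computation gives $JSJ(r,\sigma)=(\hat r,\hat\sigma)$. The value $\hat E$ of $E$ at the two points $(\hat r,\hat\sigma)$ therefore satisfies $\hat E\le E$. By (A.2),

$$D_{t+1}-D_t=\frac{\|\Phi\Delta\theta_{t|t}\|_P^2-\lambda^2(1+\eta)\|Z\Delta\theta_{t|t}\|^2}{\sigma_{t|t}\tilde\sigma_{t|t}}-\frac{\|\Pi\Delta\theta_{t|t}\|_P^2}{\sigma\tilde\sigma}+\hat E-E. \tag{A.3}$$

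**Sufficiency.** By (A.1), the first numerator in (A.3) is at most $\lambda^2\|\Pi\Delta\theta_{t|t}\|_P^2$. By (A.2), its denominator is at least $\lambda^2\sigma\tilde\sigma$. Hence $D_{t+1}\le D_t$.

Adding $\omega$ to both scales leaves the numerator of (6) unchanged. It multiplies $D$ by

$$(1-\omega/\sigma_{t+1})(1-\omega/\tilde\sigma_{t+1})\le\exp(-\omega/\sigma_{t+1}).$$

This proves sufficiency for all $\omega\ge0$, and also (8).

**Necessity.** Multiplying the observation and both predictions by a constant that tends to infinity reduces the claim to $\omega=0$. Fix $x\in\mathbb R^k$ and $s>0$. Choose the predictions so that

$$(r,\sigma)=J(sZx,2),\qquad(\tilde r,\tilde\sigma)=J(sZx,1).$$

Then $\hat E=E$ and $Z\Delta\theta_{t|t}=c_sZx$, where

$$c_s=\frac{s}{s^2\|Zx\|^2+1+\eta}-\frac{s}{s^2\|Zx\|^2+4(1+\eta)}>0.$$

We are free to set $\Pi\Delta\theta_t=c_s\Pi x$, so that $\Delta\theta_{t|t}=c_sx$. Now $D_{t+1}\le D_t$ and (A.3) give

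$$\|\Phi x\|_P^2-\lambda^2(1+\eta)\|Zx\|^2\le\frac{\sigma_{t|t}\tilde\sigma_{t|t}}{\sigma\tilde\sigma}\,\|\Pi x\|_P^2.$$

As $s\to0$, both weights tend to one, so the ratio on the right tends to $\lambda^2$. This yields (A.1).

**Euclidean convergence.** If the averages of $\sigma_s^p$ are bounded, then $\sigma_t=O(t^{1/p})$. Jensen's inequality also gives $\liminf_t t^{-1}\sum_{s\le t}1/\sigma_s>0$, so $D_t$ decays exponentially by (8). Finally, $\tilde\sigma_t/\sigma_t\le D_t+2\le D_1+2$. The numerator of $D_t$ is therefore at most $(D_1+2)\sigma_t^2D_t$. ∎

### A.3 Proof of Theorem 2

**A pathwise recursion.** Put $W_t=\sqrt{V_t}$ and $\Lambda_t=\lambda(1+\eta)^{O_t}$. Since $\sigma_t\ge\omega$, Lemma 1 gives

$$V_t^+\le\Lambda_tV_t+\eta(1-O_t)\|\varepsilon_t\|^2/\omega+\omega.$$

The triangle inequality gives $W_{t+1}\le(V_t^+)^{1/2}+\|\xi_{t+1}\|_P/\sqrt\omega$. Hence

$$W_{t+1}\le\Lambda_t^{1/2}W_t+N_t,\qquad N_t:=\frac{\omega+\sqrt\eta\,(1-O_t)\|\varepsilon_t\|+\|\xi_{t+1}\|_P}{\sqrt\omega}. \tag{A.4}$$

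Note also that $V_t\ge\max\{\sigma_t,2\|x_t\|_P\}$.

**Part (a).** The variable $W_t$ is $\mathcal G_t$-measurable, and $\mathbb E[\Lambda_t^p\mid\mathcal G_t]\le\varrho^{2p}<1$. For $p\ge1/2$, Minkowski's inequality gives

$$\|W_{t+1}\|_{L^{2p}}\le\varrho\|W_t\|_{L^{2p}}+\|N_t\|_{L^{2p}},$$

and iterating gives (10) and the bound on $\mathbb E\sigma_t^p$. For $p<1/2$, subadditivity gives $\mathbb EW_{t+1}^{2p}\le\varrho^{2p}\mathbb EW_t^{2p}+\mathbb EN_t^{2p}$, which again bounds $\mathbb EV_t^p$.

In the stationary case, extend $(\Lambda_t,N_t)$ to negative times and set

$$\bar W_t=\sum_{s<t}N_s\prod_{s<i<t}\Lambda_i^{1/2}.$$

Each truncation of this sum has the law of a solution of (A.4), taken with equality and started from zero at time one. The preceding bounds and monotone convergence give $\mathbb E\bar W_t^{2p}<\infty$.

Moreover, $W_t\le\bar W_t+W_1\prod_{i=1}^{t-1}\Lambda_i^{1/2}$. The product tends to zero almost surely, because its $2p$-th moment decays geometrically. By the ergodic theorem, the averages of $\sigma_t^p\le W_t^{2p}$ are almost surely bounded. Theorem 1(b) applies.

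**Part (b).** Let $\vartheta_t=0$, and let $O_t$ be i.i.d. with mean $\pi$. If $O_t=0$, set $y_t=0$. If $O_t=1$, set $y_t=Z\theta_t\pm A\sigma_tv$ with an independent fair sign. Here $A>0$, and $v$ is a unit vector with $\Phi Kv\ne0$.

The ratios $\sigma_{t+1}/\sigma_t$ dominate i.i.d. factors equal to $\lambda$ if $O_t=0$, and to $\lambda(1+\eta)/\{1+\eta/(1+A^2)\}$ if $O_t=1$. Take $A$ large. If $\pi>\pi_p$, these factors have $p$-th moment above one, so $\mathbb E\sigma_t^p\to\infty$. If $\pi>\pi_0$, their logarithms have positive mean, so $\sigma_t\to\infty$ almost surely.

At an outlier, $\theta_{t+1}=\Phi\theta_t\pm c\sigma_t\Phi Kv$ for a constant $c>0$. Thus $\|x_{t+1}\|\ge c\sigma_t\|\Phi Kv\|$ with conditional probability at least $\pi/2$. Both claims follow.

**Part (c).** A product of $L$ consecutive factors $\Lambda_t$ is at most $(1+\eta)^{L_0-(\pi_0-\pi)L}$. Iterating (A.4) gives

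$$\limsup_tW_t\le\frac{(1+\eta)^{L_0/2}}{1-(1+\eta)^{-(\pi_0-\pi)/2}}\cdot\frac{\omega+\sqrt\eta R+q}{\sqrt\omega}.\qquad∎$$

### A.4 Proof of Theorem 3

Fix $t$ and condition on $\mathcal G_t$. By rescaling, assume that $\sigma_t^\star=1$, so that $\omega\le\eta^2$. We take $c\le1$, so $\eta,q\le1$. Write $V=V_t$, $U=1/\sigma_t$ and $D=D_t^\star=V+U-2$. Let

$$D^+:=D\big((\theta_{t+1},\sigma_{t+1}),(\Phi\vartheta_t,1)\big)=V_t^++1/\sigma_{t+1}-2.$$

In Steps 1–3, $C$ denotes a universal constant.

**Step 1: The move of the filter.** By (4)–(5),

$$1/\sigma_{t+1}\le(1+\eta)^{\pi_0-1}(U+\eta a/\sigma).$$

Combine this with Lemma 1 and with $(1+\eta)^{-s}\le\min\{1,1-s\eta+\eta^2\}$ for $s\in[0,1]$. The result is

$$0\le D^+\le D+\eta G+\eta^2(D+3), \tag{A.5}$$

where

$$G:=\frac1h-\pi_0V-(1-\pi_0)U,\qquad h:=\frac{\|r\|^2+\sigma^2}{\sigma(1+\|\varepsilon\|^2)}.$$

**Step 2: The drift.** Put $e=Zx$, $V_0=(\|e\|^2+\sigma^2)/\sigma$, $A=(V_0+U)/2$ and $w=(e/\sigma,(U-V_0)/2)$. Then $\|w\|^2=A^2-1$ and

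$$h=\frac{U\|\varepsilon\|^2+2\varepsilon^\top e/\sigma+V_0}{1+\|\varepsilon\|^2}=A+u_t^\top w.$$

Assumption 3(a) says that $\varepsilon/(1+\|\varepsilon\|^2)$ has conditional mean zero and $1/(1+\|\varepsilon\|^2)$ has conditional mean $1-\pi_0$. Hence

$$\mathbb E[h\mid\mathcal G_t]=\pi_0U+(1-\pi_0)V_0.$$

Since $0<h\le2A$,

$$2A-h-\frac1h=\frac{\|w\|^2-(u_t^\top w)^2}{h}\ge\frac{\|w\|^2-(u_t^\top w)^2}{2A}\ge0. \tag{A.6}$$

By Assumption 3(b), the left side has conditional mean at least $\iota(A^2-1)/(2A)\ge\iota(2A-2)/4$. Because $D=(V-V_0)+(2A-2)$, with both terms nonnegative,

$$\mathbb E[G\mid\mathcal G_t]\le-\pi_0(V-V_0)-\frac\iota4(2A-2)\le-\kappa D.$$

Next, each $z\in\{1/h,V,U\}$ satisfies $z+1/z\le D+2$, by (A.6) and $VU\ge1$. This implies $|z-1|\le\sqrt D+D$, so $|G|\le2(\sqrt D+D)$. Squaring (A.5) now gives

$$\mathbb E[(D^+)^2\mid\mathcal G_t]\le(1-2\kappa\eta)D^2+C\eta^2(D+D^2)+C\eta^4. \tag{A.7}$$

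**Step 3: The move of the target.** Translate so that $\Phi\vartheta_t=0$. Let $X$ and $X'$ be the images of $(\theta_{t+1},\sigma_{t+1})$ and $(\vartheta_{t+1},\sigma^\star_{t+1})$ under

$$(\theta,\sigma)\mapsto\Big(\frac{P^{1/2}\theta}{\sigma},\ \frac{\|\theta\|_P^2+\sigma^2-1}{2\sigma}\Big).$$

Expanding (6) gives the hyperbolic law of cosines,

$$D_{t+1}^\star=D^++D_t'(1+D^+/2)-2X^\top X',$$

together with $\|X\|^2=D^++(D^+)^2/4$ and $\|X'\|^2=D_t'+D_t'^{\,2}/4$.

Condition on $(\mathcal G_t,y_t)$, which fixes $X$. Then $D_t'$ has mean at most $q^2$, and $\|X'\|^2$ has mean at most $2q^2$. Let $\mu$ bound the norm of the conditional mean of $X'$. In general we can take $\mu=2q$. With a constant scale and martingale-difference shocks, $X'=(P^{1/2}\xi_{t+1},D_t'/2)$, so we can take $\mu=q^2/2$. Squaring, with $z=D^+$,

$$\mathbb E[D_{t+1}^{\star2}\mid\mathcal G_t,y_t]\le z^2+C\mu(z^{3/2}+z^2)+Cq^2(z+z^2)+Cq^4. \tag{A.8}$$

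**Step 4: Conclusion.** For either definition of $\delta$, we have $\eta^2\le\eta\delta$, $q^2\le\eta\delta$ and $\mu\le2\eta\sqrt\delta$. With $z=D$ or $z=D^+$, the remainders in (A.7) and (A.8) are thus at most

$$C\eta\big(\sqrt\delta\,z^{3/2}+\sqrt\delta\,z^2+\delta z+\delta^2\big).$$

For $\delta\le c(\kappa)$, Young's inequality bounds this by $\kappa\eta z^2/2+C(\kappa)\eta\delta^2$. Combining the two inequalities,

$$\mathbb ED_{t+1}^{\star2}\le(1-\kappa\eta)\,\mathbb ED_t^{\star2}+3C(\kappa)\eta\delta^2,$$

which gives (11). The random variable in (12) equals $D_t^\star\sigma_t/\sigma_t^\star\le D_t^\star(D_t^\star+2)$, so (12) follows. ∎

### A.5 Proof of Theorem 4

Normalize $\sigma_0=1$ and put $\gamma=\nu/(\nu+3)$, so that $g=\gamma\eta K$. Constants depend only on $\nu$.

In both models, $\Sigma_{11}=g_1/\{\mathcal I(1-g_1)\}$. The steady-state Riccati equation gives

$$\varsigma^2=\frac{g_1^2}{\mathcal I(1-g_1)}\quad\text{(local level)},\qquad \varsigma^2=\frac{g_2^2}{\mathcal I(1-g_1)},\quad g_2=\frac{g_1^2}{2-g_1}\quad\text{(smooth trend)}.$$

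Thus $\eta\to0$ as $\varsigma\to0$, and $\Sigma_{11}\asymp\eta$.

**Step 1: Assumption 1.** In the local-level model $P=1$, and (7) is equivalent to $\nu\ge1$.

In the smooth-trend model, $K=(1,\beta)^\top$ with $\beta=g_1/(2-g_1)=\gamma\eta/2+O(\eta^2)$. Put $s=\sqrt{1+\eta}$ and

$$\|x\|_P^2=x_1^2+w(x)^2,\qquad w(x):=\frac{\sqrt s}{\beta}(x_2-\beta x_1).$$

Then $PK=Z^\top$. The map from $(sx_1,w(x))$ to $((\Phi x)_1,w(\Phi x))$ has matrix

$$\begin{pmatrix}(1+\beta)/s&\beta/\sqrt s\\-\beta/\sqrt s&1-\beta\end{pmatrix},$$

and (A.1) says that its norm is at most $\lambda$. Its singular values have product $1/s$ and difference $|(1+\beta)/s-(1-\beta)|$. The condition is therefore

$$\Big|\frac{1+\beta}{s}-(1-\beta)\Big|\le\lambda-\frac1{s\lambda}.$$

Up to $O(\eta^2)$, the left side is $\eta(\nu-3)/\{2(\nu+3)\}$ and the right side is $\eta(\nu-3)/\{2(\nu+1)\}$. So the condition holds for $\nu>3$ and small $\eta$.

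**Step 2: Localization.** Assumption 3 holds with $\sigma_t^\star=1$. The formulas for $\varsigma$ and $P$ give $q=O(\eta)$ in both models. By the martingale case of Theorem 3,

$$\limsup_t\mathbb ED_t^{\star2}\le C\eta^2. \tag{A.9}$$

**Step 3: Linearization.** Let $f(r,\sigma)=r\sigma^2/(r^2+\sigma^2)$. Its gradient is bounded, and its Hessian is bounded on $\{\sigma\ge1/2\}$. The variable $a^\star=1/(1+\varepsilon^2)$ has the $\mathrm{Beta}(\nu/2,1/2)$ law. This and symmetry give, at $(\varepsilon,1)$,

$$\mathbb Ef=\mathbb Ef_\sigma=0,\qquad \mathbb Ef_r=\mathbb E[a^\star(2a^\star-1)]=\gamma,\qquad \mathbb Ef^2=\mathbb E[a^\star(1-a^\star)]=\gamma^2/\mathcal I.$$

With $T=\Phi(I_k-gZ)$, the error satisfies

$$x_{t+1}=Tx_t-\Phi g\,\frac{f(\varepsilon_t,1)}{\gamma}+\xi_{t+1}-\eta\,\Phi K\rho_t, \tag{A.10}$$

$$\rho_t:=\frac{f(r_t,\sigma_t)}{1+\eta a_t}-f(\varepsilon_t,1)-\gamma Zx_t.$$

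Let $\Delta_t^2=(Zx_t)^2+(\sigma_t-1)^2$. Then $\Delta_t^2\le D_t^\star(D_t^\star+2)$, and hence $\min\{\Delta_t,\Delta_t^2\}\le3D_t^\star$. Removing the denominator $1+\eta a_t$ changes $\rho_t$ by at most $\eta\sigma_t\le\eta(D_t^\star+2)$.

Use the gradient bound throughout, and Taylor's theorem when $\Delta_t\le1/2$. This gives

$$|\rho_t|\le C(\Delta_t+D_t^\star+\eta),\qquad |\mathbb E[\rho_t\mid\mathcal G_t]|\le C(D_t^\star+\eta).$$

By (A.9), for large $t$ the $L^2$ norms of these two quantities are $O(\sqrt\eta)$ and $O(\eta)$, respectively.

**Step 4: Upper bound.** We have $\|\Phi K\|_P\le\sqrt{1+\eta}$ and $\|Tx\|_P\le(1-c\eta)\|x\|_P$. The second bound is immediate in the local-level model. In the smooth-trend model, $\gamma>1/2$ gives $(1+\eta)(1-\gamma\eta)^2\le1$ for small $\eta$, so (A.1) yields $\|Tx\|_P\le\lambda\|x\|_P$.

Let $\bar x_t$ solve (A.10) without its last term, with $\bar x_1=x_1$. This is the error of the steady-state Kalman filter under i.i.d. noise of variance $1/\mathcal I$. Hence $\mathbb E(Z\bar x_t)^2\to\Sigma_{11}$. Moreover,

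$$x_t-\bar x_t=-\eta\sum_{j<t}T^{t-1-j}\Phi K\rho_j.$$

Split $\rho_j$ into its conditional mean and a martingale difference. As $t\to\infty$, the conditional means contribute at most $C\eta\cdot\eta^{-1}\cdot\eta$ to the $L^2$ norm of $\|x_t-\bar x_t\|_P$. By orthogonality, the martingale differences contribute at most $C\eta\cdot\eta^{-1/2}\cdot\eta^{1/2}$. Thus

$$\limsup_t\big(\mathbb E(Zx_t)^2\big)^{1/2}\le\Sigma_{11}^{1/2}+C\eta.$$

Since $\Sigma_{11}\asymp\eta$, this is the upper bound.

**Step 5: Lower bound.** We use the van Trees inequality (Van Trees, 1968; Gill and Levit, 1995). If a parameter $\psi$ has a Gaussian prior with covariance $\Omega\succ0$, and a regular model has constant Fisher information matrix $\mathcal J$, then every estimator of $l^\top\psi$ has Bayes risk at least $l^\top(\Omega^{-1}+\mathcal J)^{-1}l$.

Apply this to $\psi=(\vartheta_1,\zeta_2,\dots,\zeta_t)$, with $l^\top\psi=Z\vartheta_t$. The information matrix of $y_1,\dots,y_{t-1}$ is the same as under Gaussian noise of variance $1/\mathcal I$. The bound therefore equals the Kalman prediction variance in that Gaussian model. It converges to $\Sigma_{11}$, because both models are observable and controllable.

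The middle inequality of the theorem holds because the conditional mean minimizes the MSE. ∎

### A.6 Proof of Theorem 5

Let $S=\sum_t(1+\|r_t\|)^{-2}$, and let $(\mathcal G_t)$ be the natural filtration. We show that $\mathbb P(S<\infty\mid\mathcal G_t)\ge c$ for a constant $c>0$ and all $t$. Lévy's zero–one law then gives $\mathbb P(S<\infty)=1$.

Condition on $\mathcal G_t$ and relabel that date as time one. Dropping finitely many terms does not affect the event $\{S<\infty\}$. No constant below depends on the date or on the conditioning values.

**Step 1: Absorbing the corrections.** Define $d_1=0$ and $d_{t+1}=(\Phi-\Gamma F)d_t-\Phi b_t$. By (i), Young's convolution inequality and (14),

$$\sum_t\|d_t\|^2\le C\sum_t\|b_t\|^2\le C'S.$$

Since $x_{t+1}=\Phi(x_t-b_t)+\Gamma z_{t+1}$, the process $\tilde x_t=x_t-d_t$ satisfies

$$\tilde x_{t+1}=\Phi\tilde x_t+\Gamma(z_{t+1}+Fd_t),\qquad r_t=Z\tilde x_t+(\varepsilon_t+Zd_t).$$

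The vector $d_t$ is determined by $(\varepsilon_s,z_{s+1})_{s<t}$. We can therefore define, through its successive conditional distributions, a law $\mathbb Q$ under which the pairs $(\varepsilon_t+Zd_t,\ z_{t+1}+Fd_t)$ are i.i.d. with the original noise law.

**Step 2: The forecast errors under $\mathbb Q$.** Under $\mathbb Q$, the variable $l^\top r_{t+1}$ is the sum of a Gaussian variable of variance $v_t$ and an independent term. Its density is thus at most $v_t^{-1/2}/2$ whenever $v_t>0$. Since $\int(1+|s|)^{-2}ds=2$, condition (ii) gives

$$\mathbb E_{\mathbb Q}S\le1+\sum_t\min\{1,v_t^{-1/2}\}<\infty.$$

In particular, $\mathbb Q(S<\infty)=1$.

**Step 3: The cost of the change of measure.** The log density of $(\varepsilon_t,z_{t+1})$ has a bounded Hessian and a mean-zero gradient. Shifting this density by a vector $v$ therefore costs at most $C\|v\|^2$ in Kullback–Leibler divergence. By the chain rule,

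$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le C\,\mathbb E_{\mathbb Q}\sum_t\|d_t\|^2\le C''.$$

The data-processing inequality, applied to the event $\{S<\infty\}$, gives $\mathbb P(S<\infty)\ge e^{-C''}$. This is the required uniform bound.

Finally, $S<\infty$ forces $\|r_t\|\to\infty$. Since $\varepsilon_t$ is bounded in probability, $\|Zx_t\|\to\infty$ in probability, and hence $\mathbb E\|Zx_t\|^2\to\infty$. ∎

## Appendix B. Further theoretical results

### B.1 Proof of Proposition 1

**Necessity.** Restrict (7) to the real invariant subspace belonging to the eigenvalues of modulus above $\lambda$. In a $P$-orthonormal basis of this subspace, the restriction of $Z$ has norm at most one. Taking determinants gives $M^2\le1+\eta$.

**Sufficiency.** Choose $\lambda'\le\lambda$ that is not the modulus of an eigenvalue, and so close to $\lambda$ that the corresponding product satisfies $M'^2<1+\eta$. In a suitable basis, $A:=\Phi/\lambda'=\operatorname{diag}(A_1,A_2)$ and $Z=(Z_1,Z_2)$, where $A_1^{-1}$ and $A_2$ have spectral radius below one. Either block may be absent.

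By observability,

$$P_1:=\sum_{j\ge1}(A_1^{-j})^\top Z_1^\top Z_1A_1^{-j}\succ0,\qquad A_1^\top P_1A_1=P_1+Z_1^\top Z_1.$$

Taking determinants gives $Z_1P_1^{-1}Z_1^\top=M'^2-1$. Let $P_2$ solve $P_2-A_2^\top P_2A_2=LI$, and put $P_0=\operatorname{diag}(P_1,P_2)$.

Given $s>0$, we can take $L$ so large that $h:=ZP_0^{-1}Z^\top\le M'^2-1+s$ and

$$\|Ax\|_{P_0}^2-\|x\|_{P_0}^2=(Z_1x_1)^2-L\|x_2\|^2\le(1+s)(Zx)^2.$$

Then $P=hP_0$ satisfies $ZP^{-1}Z^\top=1$ and $A^\top PA\preceq P+(1+s)hZ^\top Z$. For small $s$ we have $(1+s)h\le\eta$, which gives (7). ∎

### B.2 Proof of Proposition 2

**Part (a).** Take $P=\operatorname{diag}(1,\lambda^{-2},\dots,\lambda^{-2(k-1)})$. Then $K=Z^\top$, and (7) reduces to $\lambda^{-2k}\le1+\eta$. This is equivalent to $\nu\ge2k-1$. At equality, $\pi_0=1/(2k)$.

Now let the data vanish in all seasons but one, where they alternate between $0$ and $A>0$ from year to year. Two noise-free trajectories explain these data, with values $0$ and $A$ in that season. Each needs one outlier every $2k$ periods, so both satisfy the counting condition with $\pi=1/(2k)$, $L_0=1$ and $R=q=0$. For at least one of them, any estimator has $\limsup_t\|x_t\|\ge A/2$. Since $A$ is arbitrary, no uniform bound exists.

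**Part (b).** Let the data and the estimates vanish in all seasons but one, where the data alternate between $1$ and $-1$. Let $\mu$ be the estimate for that season, and put $a_0=1-k/(\nu+1)\in(0,1/2)$.

Over two years, the filter maps $(\mu,\sigma)$ to $(\mu,\sigma)+\eta H(\mu,\sigma,\eta)$. Here $H$ is smooth and

$$H(\mu,\sigma,0)=\sum_{y=\pm1}\big(a_y(y-\mu),\ \sigma(a_0-a_y)\big),\qquad a_y=\frac{\sigma^2}{\sigma^2+(y-\mu)^2}.$$

This vanishes at $\mu=0$, $\sigma^2=a_0/(1-a_0)$. The Jacobian there is diagonal, with entries $2a_0(1-2a_0)>0$ and $-4a_0(1-a_0)<0$. By the implicit function theorem, for small $\eta$ the two-year map has a fixed point at which its Jacobian has an eigenvalue above one. ∎
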